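# Near-Optimal Client Placement Removes the Spectral Gap from Federated Optimization with Local Gossip

Claude

*Autonomous unpublished manuscript*

## Abstract

Gossip between clients is meant to offset data heterogeneity, but its guarantees deteriorate on sparse networks. On a ring of $n$ clients, the squared error caused by heterogeneity carries a factor $n^4$. We determine, up to logarithms, how much of this cost is unavoidable when one may choose which client occupies which node.

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the principal variances of the heterogeneity. Let $R_k$ be the leverage of the first $k$ principal directions, which is $\mathcal O(k)$ for incoherent data. On **every** connected graph of bounded degree, a polynomial-time placement reduces the error at every node to $\widetilde{\mathcal O}(\sum_k\lambda_kR_k^3)$, with no dependence on the spectral gap. For every spectrum there is a matching lower bound on the ring, where random placement gives order $n^3\sum_k\lambda_k$.

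As a consequence, the hybrid adaptive method HA-Fed resolves the *dilemma of local steps* on arbitrary connected clusters. When $\sum_k\lambda_kR_k^3$ is bounded, plain decentralized gradient descent reaches any fixed accuracy on strongly convex problems in a number of steps polylogarithmic in $n$. The main result is a second-order analogue of the Steinitz rearrangement lemma, valid on all graphs.

## 1 Introduction

Federated learning [2] saves communication by letting clients take $\tau$ local steps in each of $T$ server rounds. When data are heterogeneous and only $M$ clients report per round, the guarantee for adaptive servers [3, 4] is $\mathcal O(\sqrt{\tau/(TM)})$, which worsens as $\tau$ grows.

Wang, Fang and Chen [1] named this the *dilemma of local steps*. Their method, HA-Fed, lets clients gossip within clusters of size $n$ and samples $m$ clients per cluster. It attains $\mathcal O(1/\sqrt{T\tau M})$ if there are fewer than $n$ clusters and each gossip matrix satisfies
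$$\rho:=\|W-\mathbf 1\mathbf 1^\top/n\|_2\le \frac1{2\sqrt{n-m}}.$$

This condition requires a dense graph. For $m\le n/2$ it gives $\|W\|_F^2\le3/2$, so by Cauchy–Schwarz at least two thirds of the entries of $W$ are nonzero. General analyses of gossip [5, 6, 8] allow sparse graphs, but multiply the squared heterogeneity by $(1-\rho)^{-2}$.

These bounds cover the worst arrangement of the clients, in which similar clients sit next to each other. Whoever builds the clusters may be able to choose a better one. This leads to the question:

*If we may choose which client occupies which node, how much of the cost of heterogeneity is forced by the network?*

Our contributions are the following.

1. We give a polynomial-time placement for every connected graph. Up to logarithms, the $k$-th principal direction of the heterogeneity then costs no more than it would on a ring of $R_k$ nodes (Theorem 5.5). No low-rank assumption is needed.
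2. We prove that this guarantee is optimal up to logarithms for every spectrum (Theorem 5.6). For incoherent data with $\lambda_k=k^{-a}$, the polynomial dependence on $n$ can always be removed if and only if $a\ge4$.
3. We prove gap-free guarantees for two unmodified algorithms: HA-Fed with partial participation on nonconvex stochastic problems (Theorem 5.8), and decentralized gradient descent on strongly convex problems (Theorem 5.11).

**Notation:** $\|\cdot\|$ is the Euclidean or Frobenius norm, $\|\cdot\|_2$ is the spectral norm, and $Q^+$ is the pseudoinverse of $Q$. Standard basis vectors are written $\mathbf e_u$. The letters $C,c$ denote positive absolute constants that may change between occurrences.

## 2 Related Work

**Hybrid federated learning:** Gossip is combined with a sampling server in [1, 7, 8]. These works treat the arrangement of clients as given, and their heterogeneity terms depend on the spectral gap.

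**Analyses beyond the spectral gap:** Neglia et al. [9] observe that randomly partitioned data put little energy in the slowest modes of $W$. The full spectrum is used in [10, 11], with the largest gains for nearly homogeneous data. The stationary bias of decentralized SGD is analyzed in [12]. None of these works optimizes the placement.

**Data-aware topologies:** The closest works are D-Cliques [13], the neighborhood heterogeneity of Le Bars et al. [14], and Dandi et al. [15]. They choose edges or weights so that one gossip step nearly reproduces the global average. For clients holding one label each, exact balance needs neighborhoods as large as the number of labels, and any remaining imbalance is still amplified by the inverse gap. A local-search heuristic for ordering a ring appears in [16]. We keep the graph and its weights fixed. To our knowledge, no gap-free placement guarantee was known for general graphs.

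**Discrepancy and noise shaping:** The Steinitz lemma [17] orders vectors so that their prefix sums are small, and GraB [18] applies this principle to SGD. Remark 5.7 shows that small prefix sums do not suffice here. On a path, our problem resembles second-order sigma-delta quantization [19], and noise shaping on graphs is studied in [20]. Those methods choose symbols freely, whereas a placement must use each given vector exactly once.

We borrow the Gram–Schmidt walk [21], its augmentation by identity coordinates [22], the factorization approach to discrepancy [23], and pairwise rounding [24].

## 3 Preliminaries on Hybrid Federated Optimization

There are $K$ clusters of $n\ge2$ clients, $N=Kn$, and the objective is $f=\frac1N\sum_if_i$ on $\mathbb R^d$. In round $t$ of HA-Fed [1], every node starts from the server model $\mathbf x_t$. With local models and stochastic gradients stacked as rows, each cluster runs
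$$X_{s+1}=W(X_s-\eta_lG_s),\qquad s=0,\dots,\tau-1. \tag{3.1}$$

Independently, the server samples $m$ nodes per cluster uniformly without replacement. It averages their $M=Km$ model differences into $\Delta_t$ and updates, coordinatewise and from zero initial moments,
$$\mathbf m_t=\beta_1\mathbf m_{t-1}+(1-\beta_1)\Delta_t,\qquad \mathbf v_t=\beta_2\mathbf v_{t-1}+(1-\beta_2)\Delta_t^2,$$
$$\widehat{\mathbf v}_t=\max\{\widehat{\mathbf v}_{t-1},\mathbf v_t\},\qquad \mathbf x_{t+1}=\mathbf x_t+\eta\,\mathbf m_t/(\sqrt{\widehat{\mathbf v}_t}+\epsilon).$$

Now fix one cluster. We describe its heterogeneity by *descriptors* $\mathbf a_1,\dots,\mathbf a_n$, which are vectors summing to zero, such as rescaled and centered label histograms. A *placement* is a bijection $\pi$ from nodes to clients. Let $A_\pi$ have rows $\mathbf a_{\pi(u)}^\top$, let $Q=I-W$, and define
$$H(\pi)=\max_u\|(Q^+A_\pi)_u\|^2. \tag{3.2}$$

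The potential $Q^+A_\pi$ measures the actual disagreement of the algorithm. For the losses $f_i(\mathbf x)=\langle\mathbf a_i,\mathbf x\rangle$, Eq. 3.1 gives
$$X_\tau-X_0=-\eta_lW(I-W^\tau)Q^+A_\pi\ \longrightarrow\ -\eta_l(Q^+A_\pi-A_\pi)\quad\text{as }\tau\to\infty.$$

In principal coordinates, $\mathbf a_i=(\sqrt{\lambda_k}\,h_k(i))_{k=1}^q$ with $\lambda_1\ge\dots\ge\lambda_q$. The functions $h_0\equiv1,h_1,\dots,h_q$ are orthonormal for the uniform distribution on clients. Put
$$R_k=\max_i\sum_{k'=0}^kh_{k'}(i)^2,\qquad S=\sum_{k=1}^q\lambda_kR_k^3. \tag{3.3}$$
Always $k+1\le R_k\le n$. We call the data *incoherent* if $R_k=\mathcal O(k)$.

## 4 Proposed Method

The method starts with every client spread uniformly over the nodes and narrows these distributions scale by scale. Half of the clients move at a time. The other half adjust their future moves to cancel the resulting error exactly in the leading principal directions.

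Let $\Lambda=C_0\log^3n$ for a large constant $C_0$. Number the nodes as in Lemma E.1, and identify node $u$ with the interval $(u-1,u]$.

**Fractional placements:** Let $\mathbf b_i=(h_0(i),\dots,h_q(i))$. Client $i$ carries a probability vector $\mu_i$ on the nodes, and we track
$$Y=\sum_i\mu_i\mathbf b_i^\top-\mathbf 1\mathbf e_0^\top .$$
Every column of $Y$ sums to zero, and initially $Y=0$. At the end, column $k\ge1$ equals $h_k\circ\pi$.

**Balanced bits:** Decisions are made in *batches* of bits $\xi_p\in\{0,1\}$ with prescribed means $\bar\xi_p$. A batch changes $Y$ by $\sum_p(\xi_p-\bar\xi_p)V_p$, where the matrices $V_p$ are known beforehand. Let $\Gamma$ be the linear map of Lemma E.2, and let $D=\operatorname{diag}(\Lambda^{-1}R_k^{-3/2})$. We draw the bits jointly by the Gram–Schmidt walk (Fact A.1) on the vectors
$$\tfrac1{\sqrt2}\big(\Gamma V_pD/c_*,\ \mathbf e_p\big),\qquad c_*=\max\{1,\max_p\|\Gamma V_pD\|\}. \tag{4.1}$$

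**Sites and plans:** Suppose $n\ge8\Lambda$. Put $r_j=2^{1-j}n$ and choose $J$ with $\Lambda\le r_J<2\Lambda$.

Level $0$ has one site, the root, of mass $n$. Level $j\in\{1,\dots,J+1\}$ has sites $g=0,\dots,2^{j-1}$ at the points $gr_j$. The *territory* of such a site is the part of $[0,n]$ nearest to it, and its mass is the length of its territory. Thus every level-$j$ site has mass $\omega_g\in[r_j/2,r_j]$.

The children of the root are the two level-$1$ sites. The children of any other site $g$ are those of $2g-1,2g,2g+1$ that exist on the next level. A *plan* at $g$ is a probability vector on its children. The *default plan* is $(\frac14,\frac12,\frac14)$ for three children and $(\frac12,\frac12)$ for two. Two properties follow directly:

- Default plans carry the masses of one level to those of the next.
- Any two adjacent sites on a level have exactly one common parent.

Cut the nodes into *cells* of between $\lceil2r_J\rceil$ and $2\lceil2r_J\rceil$ consecutive nodes. Starting from a level-$j$ site $g$, follow default plans to level $J+1$. Pick a uniform point of the territory reached, and then a uniform node of the cell containing that point. Let $U_j\mathbf e_g$ be the law of this node.

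A client on level $j$ with plan $p_i$ has $\mu_i=U_{j+1}p_i$. At the root, the default plan gives the uniform distribution.

**Moves:** Coordinate $k$ is *protected on level $j$* if $R_k\le r_j/\Lambda$. Let $\mathbf b_i^{(j)}$ be the restriction of $\mathbf b_i$ to these coordinates, so that $\|\mathbf b_i^{(j)}\|^2\le r_j/\Lambda$. Clients are colored red or blue. For a given color and a level-$j$ site $g$, let $B_g=\sum\mathbf b_i^{(j)}\mathbf b_i^{(j)\top}$, summed over the clients of that color at $g$.

In a move, the clients of one color (the *movers*) are on level $j$. The others (the *helpers*) are on level $j'\in\{j,j+1\}$.

Each mover $i$ draws a child $g_i$ according to $p_i$, goes there, and adopts the default plan. This takes two batches: the first decides whether to take the first child, and the second chooses among the remaining children. Hence $\mathbf z_i=\mathbf e_{g_i}-p_i$ is a sum of at most two terms $(\xi-\bar\xi)\mathbf z$. In each term, $\mathbf z$ is a difference of probability vectors that is known before its batch.

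Push $\mathbf z_i$ to level $j'+1$ by default plans, and write the result as $\sum_ez_{ie}\mathbf d_e$. Here $e$ ranges over pairs of adjacent sites, and $\mathbf d_e$ is the difference of their indicator vectors. The coefficients $z_{ie}$ are prefix sums, so they are linear in $\mathbf z_i$. Only $\mathcal O(1)$ of them can be nonzero.

For every mover $i$ and pair $e$, each helper $i'$ at the common parent $g$ of $e$ updates its plan by
$$p_{i'}\leftarrow p_{i'}-z_{ie}\,\gamma_{ii'}\,\mathbf d_e,\qquad \gamma_{ii'}=\mathbf b_{i'}^{(j')\top}B_g^{-1}\mathbf b_i^{(j')}, \tag{4.2}$$
where $B_g$ refers to the helpers' color.

**Pairwise rounding:** Let $\mathbf u_I$ be the uniform distribution on a cell $I$. Suppose some clients have $\mu_i=x_i\mathbf u_I+(1-x_i)\mathbf u_{I'}$ for adjacent cells $I,I'$, with $0<x_i<1$ and $\sum_ix_i$ an integer.

Pair these clients. For each pair, use one bit to move $(x_i,x_{i'})$ to an endpoint of the segment $\{(x_i+t,x_{i'}-t)\}\cap[0,1]^2$, preserving its mean. At least one member of each pair becomes integral, and a single fractional client cannot remain. Repeat until all are integral.

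---

**Algorithm 1** Balanced placement

**Input:** gossip matrix $W$, orthonormal functions $h_0\equiv1,h_1,\dots,h_q$

1. If $n<8\Lambda$, put all nodes and clients in one cell and go to line 5.
2. Color the clients by independent fair coins. Put them at the root with default plans.
3. For $j=0,\dots,J-1$: move the red clients to level $j+1$, then the blue clients.
4. Apply pairwise rounding at all cell boundaries in parallel.
5. While some cell has several nodes: bisect all such cells, and apply pairwise rounding between their halves in parallel.
6. Return the resulting bijection $\pi$.

The algorithm aborts if invariant (I1) or (I2) of Appendix B fails.

---

## 5 Convergence Analysis

We begin with the assumptions.

**Assumption 5.1** (Smoothness). Each $\nabla f_i$ is $L$-Lipschitz, and $F:=f(\mathbf x_1)-\inf f<\infty$.

**Assumption 5.2** (Stochastic Gradients). Given the past, stochastic gradients are unbiased and independent across clients. Their variance is at most $\sigma^2$ and their norm is at most $G$.

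**Assumption 5.3** (Descriptors). In each cluster, with average loss $\bar f$, for all $\mathbf x$ and all real $c_1,\dots,c_n$,
$$\Big\|\sum_ic_i\big(\nabla f_i(\mathbf x)-\nabla\bar f(\mathbf x)\big)\Big\|\le\Big\|\sum_ic_i\mathbf a_i\Big\|.$$

Descriptors always exist under the usual bound $\frac1n\sum_i\|\nabla f_i-\nabla\bar f\|^2\le\zeta^2$: take $\mathbf a_i=\zeta\sqrt n(\mathbf e_i-\mathbf 1/n)$. Structured data admit much better ones (Section 6).

**Assumption 5.4** (Gossip Matrix). In each cluster, $W$ is symmetric and doubly stochastic. Its diagonal entries are at least $w>0$, and the edges of weight at least $w$ form a connected graph.

With Metropolis weights, every connected graph of maximum degree $d_{\max}$ satisfies this with $w=1/(d_{\max}+1)$.

### 5.1 Analysis of the Placement

**Theorem 5.5** (Placement on every graph). Under Assumption 5.4, with probability at least $1/2$, Algorithm 1 returns a placement such that
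$$\max_u\big|\big(Q^+(h_k\circ\pi)\big)_u\big|\le \frac{C\log^5n}{w}\,R_k^{3/2}\qquad\text{for all }k=1,\dots,q.$$
In particular,
$$H(\pi)\le\frac{C\log^{10}n}{w^2}\sum_k\lambda_kR_k^3 .$$
The algorithm uses polynomially many real arithmetic operations. Its success can be checked, so it can be repeated until it succeeds.

**Theorem 5.6** (Lower bounds). Let $n\ge4$ be a power of two, and let $W$ be the ring with edge weights $w\le1/3$.

(a) For every $\lambda_1\ge\dots\ge\lambda_{n-1}\ge0$, there are descriptors with this spectrum and $R_k=k+1$ such that every placement satisfies
$$H(\pi)\ge\frac1n\|Q^+A_\pi\|^2\ge\frac c{w^2}\sum_k\lambda_kR_k^3 .$$

(b) For all descriptors, a uniformly random placement satisfies $\mathbb E\frac1n\|Q^+A_\pi\|^2=\Theta\big(w^{-2}n^3\sum_k\lambda_k\big)$.

**Remark 5.7.** Small prefix sums are not enough. Place the scalars $+1,-1,+1,\dots$ on one half of a ring and $-1,+1,-1,\dots$ on the other. All prefix sums lie in $[-1,1]$, yet $H(\pi)=\Theta(n^2/w^2)$.

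### 5.2 Convergence Analysis for HA-Fed: Partial Participation

**Theorem 5.8.** Suppose Assumptions 5.1–5.4 hold and $H(\pi)\le H$ in every cluster. Put $\alpha=\eta\eta_l\tau/\epsilon$ and $\chi=\epsilon/(\epsilon+\eta_l\tau G)$. If $\alpha\le\chi(1-\beta_1)/(8L)$, then HA-Fed satisfies
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(\mathbf x_t)\|^2\le\frac C\chi\left[\frac F{\alpha T}+\frac{L\alpha\mathcal V}{1-\beta_1}+(L\eta_l\tau G)^2+\frac{G^2d}{(1-\beta_1)T}\right],$$
where
$$\mathcal V=\frac{\sigma^2}{N\tau}+\frac{\sigma^2}{\sqrt w\,M\tau^{3/2}}+\frac H{M\tau^2}.$$

**Corollary 5.9.** Let $S$ bound the sum in Eq. 3.3 in every cluster, and use the placements of Theorem 5.5. Take $\eta_l=1/(\tau\sqrt T)$, and choose $\eta$ so that $\alpha=\min\{\chi(1-\beta_1)/(8L),\sqrt{F/(L\mathcal VT)}\}$. Then
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(\mathbf x_t)\|^2=\mathcal O\left(\frac\sigma{\sqrt{T\tau N}}+\frac\sigma{\tau^{3/4}\sqrt{TM}}+\frac{\sqrt S\log^5n}{\tau\sqrt{TM}}+\frac1T\right).$$
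The hidden constant depends only on $L,F,G,d,\epsilon,\beta_1$ and $w$.

**Remark 5.10.** Both terms due to client sampling decay faster in $\tau$ than the rate $1/\sqrt{T\tau M}$ of [1], and neither density nor $K<n$ is required. The first term, which is the rate of complete graphs, dominates the next two once
$$\tau\gtrsim\max\Big\{\frac{N^2}{M^2},\ \frac NM\cdot\frac H{\sigma^2}\Big\}.$$
Every placement reaches this regime for large enough $\tau$. What changes is the threshold: on a ring, $H$ falls from order at least $n^3\sum_k\lambda_k$ in expectation under random placement to $\widetilde{\mathcal O}(S)$.

### 5.3 Convergence Analysis without a Server

**Theorem 5.11.** Let $K=1$ and suppose Assumptions 5.1, 5.3 and 5.4 hold. Let each $f_i$ be $\mu$-strongly convex, let $\kappa=L/\mu$, and let $\mathbf x^*$ minimize $f$. Run Eq. 3.1 from a common point $\mathbf x_1$, with exact gradients and $\eta_l\le1/L$. Then the model at every node $u$ satisfies
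$$\|\mathbf x_s^u-\mathbf x^*\|\le(1-\eta_l\mu)^s\|\mathbf x_1-\mathbf x^*\|+3\kappa\eta_l\sqrt{H(\pi)}.$$

**Remark 5.12.** With a suitable $\eta_l$, all nodes reach distance $\delta$ in $\widetilde{\mathcal O}\big(\kappa+\kappa\sqrt S/(w\mu\delta)\big)$ steps. This can be far below the diameter of the graph, because the placement has already made each region representative of the whole population.

## 6 Examples

**Label skew:** Let $f_i=\sum_{y=1}^\ell\mathsf p_{iy}F_y$, where $\mathsf p_i$ is the label histogram of client $i$ and $F_y$ is the loss on label $y$. Suppose $\frac1n\sum_i\|\nabla f_i-\nabla\bar f\|^2\le\zeta^2$.

Take an orthonormal basis $h_0\equiv1,\dots,h_q$ of the span of the functions $i\mapsto\mathsf p_{iy}$. Then $\nabla f_i-\nabla\bar f=\sum_{k\ge1}h_k(i)\mathbf g_k(\mathbf x)$ with $\sum_k\|\mathbf g_k\|^2\le\zeta^2$. By Cauchy–Schwarz, $\mathbf a_i=\zeta(h_k(i))_{k\ge1}$ satisfies Assumption 5.3. The placement therefore needs only the histograms.

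Here $R_q$ is at most the inverse of the least nonzero eigenvalue of $\frac1n\sum_i\mathsf p_i\mathsf p_i^\top$. For equally frequent labels and one label per client, this inverse is $\ell$. So $H=\widetilde{\mathcal O}(\zeta^2\ell^4)$ on every connected graph of bounded degree, whereas the spectral-gap bound on a ring is $\zeta^2n^4$.

**Power-law spectra:** For incoherent data with $\lambda_k=k^{-a}$ and constant $w$, Theorems 5.5 and 5.6 give the following worst-case values of $\frac1n\|Q^+A_\pi\|^2$ on a ring.

| Decay | Random placement (expectation) | Best placement |
|---|---|---|
| $1<a<4$ | $\Theta(n^3)$ | $\widetilde\Theta(n^{4-a})$ |
| $a\ge4$ | $\Theta(n^3)$ | $\widetilde\Theta(1)$ |

## 7 Conclusions

When clients can be assigned to nodes, the cost of heterogeneity in gossip is bounded by the spectrum of the data on every connected network, and the ring is the worst network up to logarithms. The result requires symmetric weights and known descriptors. Its logarithmic factors are large, so the guarantee is asymptotic in $n$. Reducing these factors and treating directed gossip remain open.

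## A Preliminaries

A random vector $Z$ is *$s$-subgaussian* if $\mathbb Ee^{\langle\mathbf t,Z\rangle}\le e^{s^2\|\mathbf t\|^2/2}$ for all $\mathbf t$. We use four published results.

**Fact A.1** [21]. Given vectors $\mathbf v_p$ of norm at most $1$ and numbers $\bar\xi_p\in[0,1]$, a polynomial-time randomized algorithm outputs $\xi_p\in\{0,1\}$ such that $\sum_p(\xi_p-\bar\xi_p)\mathbf v_p$ is $C$-subgaussian.

**Fact A.2** (Talagrand's comparison inequality; [26, Sections 8.5–8.6]). Let $Z$ be $s$-subgaussian, $Z'$ standard Gaussian, and $\mathcal T$ a bounded set. With probability at least $1-2e^{-t^2}$,
$$\sup_{\mathbf z\in\mathcal T}|\langle Z,\mathbf z\rangle|\le Cs\Big(\mathbb E\sup_{\mathbf z\in\mathcal T}|\langle Z',\mathbf z\rangle|+t\sup_{\mathbf z\in\mathcal T}\|\mathbf z\|\Big).$$

**Fact A.3** [27, Chapter 4]. For symmetric matrices $E_i$ of size at most $n$ and a standard Gaussian $Z'$,
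$$\mathbb E\Big\|\sum_iZ'_iE_i\Big\|_2\le\Big(2\Big\|\sum_iE_i^2\Big\|_2\log2n\Big)^{1/2}.$$

**Fact A.4** (Kirchhoff; [28, Chapter 4]). Draw a spanning tree with probability proportional to the product of its edge weights. For an edge $(v,v')$, the current
$$W_{vv'}(\mathbf e_v-\mathbf e_{v'})^\top Q^+(\mathbf e_u-\mathbf e_o)$$
equals the probability that the tree path from $u$ to $o$ uses $v\to v'$, minus the probability that it uses $v'\to v$.

## B Proof of Theorem 5.5

By Fact A.1 and Eq. 4.1, the vector $\xi-\bar\xi$ of each batch is $C$-subgaussian given the past. The change of $\Gamma YD$ in that batch is $Cc_*$-subgaussian given the past. We show that the algorithm rarely aborts, and that $c_*\le C$ until it does.

### B.1 The invariants

Let $n\ge8\Lambda$ and $\theta=1/(10(J+1))$. The invariants are:

- **(I1)** Every entry of every plan is within a factor $1\pm\theta$ of its default value.
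- **(I2)** When a color reaches level $j$, each site $g$ of that level satisfies
$$(1-2\theta)^{j+1}\tfrac{\omega_g}2I\preceq B_g\preceq(1+2\theta)^{j+1}\tfrac{\omega_g}2I.$$

Eq. 4.2 preserves the sum of a plan, so (I1) ensures that plans are probability vectors. Invariant (I2) implies $\frac{r_j}8I\preceq B_g\preceq r_jI$.

The constants in this subsection do not depend on $C_0$. Since $\theta\ge c/\log n$, a large $C_0$ makes $\sqrt{\log n/\Lambda}$ an arbitrarily small multiple of $\theta$.

*The root.* We have $\sum_i\mathbf b_i^{(0)}\mathbf b_i^{(0)\top}=nI$. Lemma E.3, applied to the coin flips, gives $\|B_g-\frac n2I\|_2\le Cn\sqrt{\log n/\Lambda}\le\theta n$ for both colors. This is (I2) for $j=0$.

Now consider a move, and assume that the invariants have held so far.

*Invariant (I1).* Helpers begin the move with default plans, because the colors alternate. Fix a helper $i'$ at a site $g$. In each batch, an entry of its plan changes by $\sum_i(\xi_i-\bar\xi_i)c_i$. The $c_i$ are known before the batch and satisfy $|c_i|\le C|\gamma_{ii'}|$.

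Only movers from $\mathcal O(1)$ sites contribute. Coordinates protected on level $j'$ are also protected on level $j$, so (I2) for both colors gives
$$\sum_ic_i^2\le Cr_j\big\|B_g^{-1}\mathbf b_{i'}^{(j')}\big\|^2\le C/\Lambda .$$
With probability at least $1-n^{-5}$, the total change is thus at most $C\sqrt{\log n/\Lambda}\le\theta/4$. Default entries are at least $1/4$, so (I1) persists.

*Invariant (I2).* Fix a site $g$ on level $j+1$, and put $E_i=\mathbf b_i^{(j+1)}\mathbf b_i^{(j+1)\top}$. The movers' new matrix is
$$B_g=\sum_ip_i(g)E_i+\sum_i\mathbf z_i(g)E_i .$$
Default plans transport the masses. By (I1) and (I2), the first sum therefore lies between $(1-\theta)(1-2\theta)^{j+1}\frac{\omega_g}2I$ and $(1+\theta)(1+2\theta)^{j+1}\frac{\omega_g}2I$.

The second sum involves movers from at most two sites. Applying Lemma E.3 to each batch bounds its spectral norm by $Cr_j\sqrt{\log n/\Lambda}\le\theta\omega_g/4$. Since $(1-2\theta)^{j+1}\ge1/2$, this proves (I2) on level $j+1$.

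There are $\mathcal O(n\log n)$ events in total, each failing with probability $\mathcal O(n^{-5})$. Since $n\ge8\Lambda$ is large, the algorithm aborts with probability at most $1/4$.

### B.2 Bounding $c_*$

**Lemma B.1.** Let $\varrho\ge1$. Let $\mathbf z$ have zero sum, $\|\mathbf z\|_1\le C$, and support within $C\varrho\Lambda$ consecutive nodes. Suppose $v_k=0$ whenever $R_k<\varrho$, and $\sum_{k'\le k}v_{k'}^2\le CR_k$ for all $k$. Then $\|\Gamma\mathbf z\mathbf v^\top D\|\le C$.

*Proof.* Expand $\mathbf z$ in the vectors $\mathbf e_u-\mathbf e_{u+1}$. The coefficients are its prefix sums, so Lemma E.2 gives $\|\Gamma\mathbf z\|\le C\varrho\Lambda$. Grouping the coordinates according to $2^s\varrho\le R_k<2^{s+1}\varrho$ gives
$$\|D\mathbf v\|^2\le\frac1{\Lambda^2}\sum_{s\ge0}\frac{C2^{s+1}\varrho}{(2^s\varrho)^3}\le\frac C{(\varrho\Lambda)^2}.\qquad\square$$

*Moves.* Adding the contributions of movers and helpers, a move changes $Y$ by
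$$\sum_{i,e}z_{ie}\,(U_{j'+1}\mathbf d_e)\,\mathbf v_{ie}^\top,\qquad \mathbf v_{ie}=\mathbf b_i-\sum_{i'\text{ at }g}\gamma_{ii'}\mathbf b_{i'}, \tag{B.1}$$
where $g$ is the common parent of $e$. Helpers keep their sites during the move, so the vectors $\mathbf v_{ie}$ are known beforehand. Each $V_p$ is therefore a combination, with bounded coefficients, of $\mathcal O(1)$ matrices $(U_{j'+1}\mathbf d_e)\mathbf v_{ie}^\top$. We check the hypotheses of Lemma B.1 for these matrices, with $\varrho=r_{j'}/\Lambda$.

Step lengths halve from level to level, and cells have length $\mathcal O(\Lambda)$. So $U_{j'+1}\mathbf d_e$ is a difference of probability vectors supported within $\mathcal O(r_{j'})$ consecutive nodes.

On protected coordinates,
$$\sum_{i'}\gamma_{ii'}\mathbf b_{i'}^{(j')}=B_gB_g^{-1}\mathbf b_i^{(j')}=\mathbf b_i^{(j')}.$$
Hence $\mathbf v_{ie}$ vanishes there.

Now let $k$ be unprotected on level $j'$, and write $\mathbf b^{\le k}$ for coordinates $0,\dots,k$. We claim that
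$$\Big\|\sum_{i'\text{ at }g}\mathbf b_{i'}^{\le k}\mathbf b_{i'}^{\le k\top}\Big\|_2\le C\Lambda R_k. \tag{B.2}$$
If $k$ is protected on no level, the left side is at most $n\le\Lambda R_k$. Otherwise, let $j''<j'$ be the last level on which $k$ is protected, so that $r_{j''}<2\Lambda R_k$. The helpers at $g$ came from at most three sites of level $j''$, and (I2) on that level gives Eq. B.2.

We also have $\sum_{i'}\gamma_{ii'}^2=\mathbf b_i^{(j')\top}B_g^{-1}\mathbf b_i^{(j')}\le8/\Lambda$. With Eq. B.2, this yields $\|\sum_{i'}\gamma_{ii'}\mathbf b_{i'}^{\le k}\|^2\le CR_k$. Thus $\|\mathbf v_{ie}^{\le k}\|^2\le CR_k$, and Lemma B.1 applies.

*Pairwise rounding.* Here $V_p=t(\mathbf u_I-\mathbf u_{I'})(\mathbf b_i-\mathbf b_{i'})^\top$ with $|t|\le1$, and the cells have length $\mathcal O(\Lambda)$. Lemma B.1 applies with $\varrho=1$.

Hence $c_*\le C$ in every batch.

### B.3 Combining the bounds

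First we check that the output is a bijection. Coordinate $0$ is protected on every level $j\le J$, because $R_0=1$. By Eq. B.1, column $0$ of $Y$ stays zero, which means $\sum_i\mu_i=\mathbf 1$. Pairwise rounding also preserves this identity.

The territories of the children of a level-$J$ site form an interval of length at most $3r_J/2$. After line 3, each $\mu_i$ is therefore a mixture of the uniform distributions on at most two adjacent cells.

The total mass to the left of a cell boundary is an integer, and each client not straddling it contributes $0$ or $1$. So line 4 has the integrality it needs. Afterwards every cell $I$ holds exactly $|I|$ clients, which gives the integrality needed in line 5. At the end, every node holds one client.

Line 3 uses $4J$ batches. Each pairwise rounding involves $\mathcal O(\Lambda)$ clients, so lines 4 and 5 use $\mathcal O(\log^2\Lambda)=\mathcal O(\log n)$ batches. Freeze $Y$ if the algorithm aborts. Multiplying conditional moment generating functions shows that the final $\Gamma YD$ is $C\sqrt{\log n}$-subgaussian.

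By Lemma E.2,
$$(Q^+Y)_{uk}=\Lambda R_k^{3/2}\,\mathbf y_u^\top(\Gamma YD)\mathbf e_k,\qquad\|\mathbf y_u\|\le C\log n/w .$$
There are at most $n^2$ pairs $(u,k)$. With probability at least $3/4$, all of them satisfy $|(Q^+Y)_{uk}|\le C\Lambda R_k^{3/2}\log^2n/w$. Together with the bound on aborting, this proves the first claim.

The second claim follows from $\|(Q^+A_\pi)_u\|^2=\sum_k\lambda_k(Q^+Y)_{uk}^2$. Every step uses polynomially many operations. $\square$

## C Proof of Theorem 5.6

(a) Identify clients with bit strings. Let the $h_k$ be the Walsh functions, ordered so that $h_0,\dots,h_{2^s-1}$ span the functions of the first $s$ bits. Then $R_k=k+1$. Fix $\pi$ and put $\mathcal E_k=\frac1n\|Q^+(h_k\circ\pi)\|^2$.

Let $\ell=2^s$ with $8\le\ell\le n$. The first $s$ bits divide the nodes into $\ell$ classes of size $n/\ell$, with indicator vectors $\mathbf 1_y$. The functions $\sqrt\ell\,\mathbf 1_y$ are another orthonormal basis of the span of the $h_k\circ\pi$ with $k<\ell$. Since $Q^+\mathbf 1=0$,
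$$\sum_{1\le k<\ell}\mathcal E_k=\frac\ell n\sum_y\|Q^+\mathbf 1_y\|^2 .$$

Cut the ring into $2n/\ell$ arcs of $\ell/2$ nodes. At least $n/\ell$ of them contain no node of class $y$. On such an arc, $Q^+\mathbf 1_y$ has constant second difference $1/(w\ell)$. It is therefore a quadratic with leading coefficient $1/(2w\ell)$.

A monic quadratic on $r$ consecutive integers has sum of squares at least $r(r^2-1)(r^2-4)/180$. Hence $\|Q^+\mathbf 1_y\|^2\ge cn\ell^2/w^2$, and $\sum_{k<\ell}\mathcal E_k\ge c\ell^4/w^2$.

Also $\|Q\|_2\le4w$, so every $\mathcal E_k\ge1/(16w^2)$. The two bounds together give, for every $k\ge1$,
$$\sum_{k'=1}^k\mathcal E_{k'}\ge\frac c{w^2}\sum_{k'=1}^kR_{k'}^3 .$$
Multiply by $\lambda_k-\lambda_{k+1}\ge0$, with $\lambda_n=0$, and sum over $k$. The left side becomes $\sum_k\lambda_k\mathcal E_k=\frac1n\|Q^+A_\pi\|^2$, and the right side becomes $cS/w^2$.

(b) By symmetry, $\mathbb E A_\pi A_\pi^\top=\frac n{n-1}(\sum_k\lambda_k)(I-\mathbf 1\mathbf 1^\top/n)$. The expectation in question is thus $\frac1{n-1}\operatorname{tr}((Q^+)^2)\sum_k\lambda_k$. The nonzero eigenvalues of $Q$ are $4w\sin^2(k\pi/n)$ for $1\le k<n$, so the trace is $\Theta(n^4/w^2)$. $\square$

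## D Proofs of Theorems 5.8 and 5.11

### D.1 Proof of Theorem 5.8

Here $W$ denotes the block-diagonal matrix of all clusters. Let $\nu$ put weight $1/M$ on each sampled node. By Eq. 3.1,
$$\mathbf g_t^\top:=-\frac{\Delta_t^\top}{\eta_l\tau}=\frac1\tau\sum_{s=0}^{\tau-1}\nu^\top W^{\tau-s}G_s .$$
Thus $\|\mathbf g_t\|\le G$. Likewise, every local model stays within $\eta_l\tau G$ of $\mathbf x_t$. Condition on the start of round $t$, and split each row of $G_s$ into $\nabla f_i(\mathbf x_t)$, a drift, and a noise term.

*Drift.* Each drift has norm at most $b:=L\eta_l\tau G$. The vector $\nu$ is independent of the local steps and has mean $\mathbf 1/N$. Hence $\|\mathbb E\mathbf g_t-\nabla f(\mathbf x_t)\|\le b$.

*Heterogeneity.* Let $Z$ have rows $\nabla f_i(\mathbf x_t)-\nabla\bar f(\mathbf x_t)$, centered within clusters. Each cluster has weight $1/K$ under $\nu$. So the terms $\nabla f_i(\mathbf x_t)$ contribute $\nabla f(\mathbf x_t)$ plus
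$$\tfrac1\tau\,\nu^\top W(I-W^\tau)Q^+Z .$$
By Assumption 5.3, the rows of $Q^+Z$ have norm at most $\sqrt H$. The rows of $W(I-W^\tau)Q^+Z$ therefore have norm at most $2\sqrt H$, and they sum to zero in each cluster. The displayed error has second moment at most $4H/(M\tau^2)$.

*Noise.* Its contribution has second moment at most $\sigma^2\tau^{-2}\sum_{s=1}^\tau\mathbb E\|W^s\nu\|^2$. On each cluster, $\operatorname{Cov}(\nu)\preceq\frac1{MN}(I-\mathbf 1\mathbf 1^\top/n)$. Lemma E.1 then gives
$$\mathbb E\|W^s\nu\|^2\le\frac1N+\frac2{M\sqrt{ws}}.$$

Combining the three parts,
$$\mathbb E\|\mathbf g_t\|^2\le2\|\nabla f(\mathbf x_t)\|^2+C(\mathcal V+b^2). \tag{D.1}$$

For the server we use the standard auxiliary sequence, as in [1, 4]. Put $\widetilde{\mathbf m}_t=-\mathbf m_t/(\eta_l\tau)$ and $P_t=\operatorname{diag}(\epsilon/(\sqrt{\widehat{\mathbf v}_t}+\epsilon))$. Then $\chi I\preceq P_t\preceq P_{t-1}\preceq I$ and $\mathbf x_{t+1}=\mathbf x_t-\alpha P_t\widetilde{\mathbf m}_t$.

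Define $\mathbf z_t=\mathbf x_t-\frac{\alpha\beta_1}{1-\beta_1}P_{t-1}\widetilde{\mathbf m}_{t-1}$. A direct computation gives
$$\mathbf z_{t+1}-\mathbf z_t=-\alpha P_{t-1}\mathbf g_t+\frac\alpha{1-\beta_1}(P_{t-1}-P_t)\widetilde{\mathbf m}_t .$$
Since $f$ is $L$-smooth and $G$-Lipschitz,
$$\begin{aligned}f(\mathbf z_{t+1})\le{}&f(\mathbf z_t)-\alpha\langle\nabla f(\mathbf x_t),P_{t-1}\mathbf g_t\rangle+\frac{L\alpha^2\beta_1}{1-\beta_1}\|\widetilde{\mathbf m}_{t-1}\|\|\mathbf g_t\|\\&+\frac{L\alpha^2}2\|\mathbf g_t\|^2+\frac{\alpha G^2}{1-\beta_1}\operatorname{tr}(P_{t-1}-P_t).\end{aligned}$$

The inner product has conditional mean at least $\frac\chi2\|\nabla f(\mathbf x_t)\|^2-\frac12b^2$. Convexity gives $\sum_t\|\widetilde{\mathbf m}_t\|^2\le\sum_t\|\mathbf g_t\|^2$, and the traces sum to at most $d$. Therefore
$$\frac{\alpha\chi}2\sum_t\mathbb E\|\nabla f(\mathbf x_t)\|^2\le F+\frac{\alpha Tb^2}2+\frac{L\alpha^2}{1-\beta_1}\sum_t\mathbb E\|\mathbf g_t\|^2+\frac{\alpha G^2d}{1-\beta_1}.$$
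Insert Eq. D.1, and absorb the gradient terms using $2L\alpha/(1-\beta_1)\le\chi/4$. Dividing by $\alpha\chi T/4$ proves the theorem. Corollary 5.9 follows by substitution. $\square$

### D.2 Proof of Theorem 5.11

Write $\nabla(X)$ for the matrix of local gradients at the rows of $X$, and $|X|$ for the largest row norm. Let $X^*=\mathbf 1\mathbf x^{*\top}$ and
$$\widehat X=X^*-\eta_lWQ^+\nabla(X^*).$$
The rows of $\nabla(X^*)$ sum to zero, so $\widehat X=W(\widehat X-\eta_l\nabla(X^*))$. Assumption 5.3 gives $|\widehat X-X^*|\le\eta_l\sqrt{H(\pi)}$.

Multiplication by $W$ does not increase $|\cdot|$, and each local gradient step contracts distances by $1-\eta_l\mu$. Hence
$$\begin{aligned}|X_{s+1}-\widehat X|&\le(1-\eta_l\mu)|X_s-\widehat X|+\eta_l|\nabla(\widehat X)-\nabla(X^*)|\\&\le(1-\eta_l\mu)|X_s-\widehat X|+L\eta_l^2\sqrt{H(\pi)}.\end{aligned}$$
Unrolling gives $|X_s-X^*|\le(1-\eta_l\mu)^s\|\mathbf x_1-\mathbf x^*\|+(\kappa+2)\eta_l\sqrt{H(\pi)}$. $\square$

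## E Supporting Lemmas

**Lemma E.1** (Node order). Under Assumption 5.4, the nodes can be numbered so that consecutive nodes are joined by a path of at most three edges of weight at least $w$. Moreover, $\operatorname{tr}(W^{2s})-1\le2n/\sqrt{ws}$ for all $s\ge1$.

*Proof.* The order is classical [25]. Traverse depth-first a spanning tree whose edges have weight at least $w$. List vertices of even depth when they are entered, and vertices of odd depth when they are finally left. Of any two consecutive entering or leaving events, exactly one lists a vertex. So the traversal makes at most three steps between consecutive listings.

Each tree edge is traversed twice, so Cauchy–Schwarz gives $\sum_u(z_u-z_{u+1})^2\le\frac6w\mathbf z^\top Q\mathbf z$. The $k$-th nonzero eigenvalue of the path Laplacian is at least $4k^2/n^2$, so that of $Q$ is at least $2wk^2/(3n^2)$.

The eigenvalues of $W$ in $[0,1)$ therefore contribute at most $\sum_{k\ge1}e^{-4swk^2/(3n^2)}\le n/\sqrt{ws}$ to the trace. Negative eigenvalues are at least $2w-1$ by Gershgorin's theorem. They contribute at most $ne^{-4ws}\le n/\sqrt{ws}$. $\square$

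**Lemma E.2** (Factorization of the Green function). There are vectors $\mathbf y_u$ and a linear map $\Gamma$ on zero-sum vectors such that
$$(Q^+\mathbf z)_u=\langle\mathbf y_u,\Gamma\mathbf z\rangle,\qquad\|\mathbf y_u\|\le\frac{C\log n}w,\qquad\|\Gamma(\mathbf e_v-\mathbf e_{v+1})\|\le1 .$$
They can be computed in polynomial time.

*Proof.* Draw a tree as in Fact A.4 and an independent uniform root $o$. Since $Q^+$ is symmetric and $Q^+\mathbf 1=0$, every edge $e=(v,v')$ satisfies
$$W_{vv'}\big(Q^+(\mathbf e_v-\mathbf e_{v'})\big)_u=\mathbb E\big[s_e\cdot\mathbb 1\{u\text{ lies below }e\text{ in the rooted tree}\}\big].$$
Here $s_e\in\{0,\pm1\}$ depends on the rooted tree and on $e$, but not on $u$.

Fix the rooted tree and list its vertices in preorder. The vertices below $e$ form an interval. With $\ell=\lceil\log_2n\rceil+1$, each vertex lies in $\ell$ dyadic intervals, and each interval is a disjoint union of at most $2\ell$ dyadic intervals. So the expression in brackets is the inner product of two vectors. One depends on $u$ and has squared norm $\ell$. The other depends on $e$ and has squared norm at most $2\ell$.

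Concatenate these vectors over all rooted trees, weighting each by the square root of its probability. This gives $\mathbf y'_u$ and $\mathbf c_e$ with the same norm bounds, and $\langle\mathbf y'_u,\mathbf c_e\rangle$ equals the expectation.

Put $\mathbf y_u=\frac{3\sqrt{2\ell}}w\mathbf y'_u$. Define $\Gamma(\mathbf e_v-\mathbf e_{v+1})=\frac w{3\sqrt{2\ell}}\sum_e\mathbf c_e/W_e$, summing over the oriented path from $v$ to $v+1$ given by Lemma E.1. The vectors $\mathbf e_v-\mathbf e_{v+1}$ form a basis of the zero-sum vectors, so this proves existence.

Minimizing the product of the largest row and column norms in a factorization of a given matrix is a semidefinite program [23]. A factorization of polynomial dimension with the same bounds, up to a constant, can thus be computed in polynomial time. $\square$

**Lemma E.3.** Let $Z$ be $C$-subgaussian and $|c_i|\le1$. Let $\mathbf v_i$ be vectors of dimension at most $n$ with $\|\mathbf v_i\|^2\le R$ and $\sum_i\mathbf v_i\mathbf v_i^\top\preceq rI$. With probability at least $1-n^{-5}$,
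$$\Big\|\sum_iZ_ic_i\mathbf v_i\mathbf v_i^\top\Big\|_2\le C\sqrt{Rr\log n}.$$

*Proof.* Apply Fact A.2 to $\mathcal T=\{(c_i\langle\mathbf v_i,\mathbf t\rangle^2)_i:\|\mathbf t\|=1\}$. Its elements have squared norm at most $Rr$. Also $\sum_i(c_i\mathbf v_i\mathbf v_i^\top)^2\preceq RrI$, so Fact A.3 bounds the Gaussian term by $\sqrt{2Rr\log2n}$. Take $t=C\sqrt{\log n}$. $\square$
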